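# Lower Bounds for Cut-Based Algorithms for the Convex Dual of the Minimum Cost Network Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximity-scaling algorithm of Ahuja, Hochbaum, and Orlin solves the convex dual of the minimum cost network flow problem, in $n$ integer variables of range $U$, with $O(\log U)$ minimum cuts on graphs of $O(n^2)$ nodes. We study all adaptive, randomized algorithms that access the objective only by naming candidate values for each variable, one node per value, and receiving the best combination. Let $U\ge 2n$. With $Bn^2$ nodes per call, $B\ge1$, such an algorithm needs $\Omega(\log(U/n)/\log(B\log\log n))$ calls, even on a fixed planar constraint graph. Scaling is therefore optimal within a factor $O(\log\log\log n)$ when $B=1$, and within a constant factor when $B\ge(\log\log n)^\alpha$ for a fixed $\alpha>0$. We also prove a tradeoff for smaller graphs, by which $O(\log(U/n))$ calls require $n^2/(\log\log n)^{1+o(1)}$ nodes. The hard instances are duals of linear minimum cost flow problems whose capacities are exponentially large but have polynomial bit length.

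**Key Words.** Convex integer programming, Proximity scaling, Minimum cut, Network flow, Oracle lower bound.

## 1. Introduction.

Ahuja, Hochbaum, and Orlin [AHO2] reduce the convex dual of the minimum cost network flow problem to $O(\log U)$ minimum cut problems with $O(n^2)$ nodes each. Their algorithm never examines a flow. Each cut determines the candidate values from which the next graph is built. We ask how much a better choice of candidates could save, in the number of cuts or in the size of the graphs.

We write the problem as

$$\text{(Convex Dual)}\qquad \begin{array}{ll}\text{Min} & F(\mathbf x)=\displaystyle\sum_{j=1}^n w_j(x_j)+\sum_{(i,j)\in E}e_{ij}(x_i-x_j)\\ \text{subject to} & x_j\in\{0,\dots,U\},\quad j=1,\dots,n,\end{array}$$

where all functions are finite and convex. After a linear part is moved into the $w_j$, each $e_{ij}$ splits into nondecreasing convex functions of the positive and negative parts of $x_i-x_j$. This gives the formulation of [AHO2], with constraints $x_i-x_j\le c_{ij}+z_{ij}$ and $c_{ij}=0$.

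A *grid* is a product $L=L_1\times\dots\times L_n$ of nonempty sets of values. Its *size* is $\sum_j|L_j|$. Minimizing $F$ over a grid is a minimum cut problem with one node per value, plus a source and a sink. See [AHO2] and [I] for evenly spaced values and [SF] for the general case. A *call* names a grid and receives the coordinatewise least minimizer of $F$ on it.

A *cut-based algorithm* knows $n$, $U$, and $E$, and learns about $F$ only through calls. Its grids may be uneven, adaptive, and random, and its other computation is unrestricted. Let $Q(n,U,N)$ be the least worst-case expected number of calls of size at most $N$ with which such an algorithm finds a minimizer with probability at least $2/3$.

1.1. *Prior Research.* Proximity scaling is due to Hochbaum and Shanthikumar [HS]. In our notation, the algorithm of [AHO2] shows that $Q=O(\log U)$ for some $N=O(n^2)$. Graphs of $O(n)$ nodes suffice in special cases, among them the case of divisible right-hand sides treated by the strong proximity theorem of [AHO2].

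Scaled steepest descent uses $O(n\log U)$ calls of size $O(n)$ [M], [KS]. Range moves [V] and fusion moves [LRRB] are also minimizations over grids. Algorithms that work with flows, such as those of [AHO1] and [CKL+], lie outside the class studied here.

The proximity bound for $L^\natural$-convex functions is linear in $n$ [IS], [M], and exact iteration counts are known for steepest descent [MS]. Such results describe particular grids. They do not exclude an algorithm that learns from its earlier cuts where to concentrate its values.

Counting gives a bound that applies to all grids. A call has at most $(N/n)^n$ answers, so $\Omega(\log U/\log(N/n))$ calls are needed. For $N=n^2$ and $U$ polynomial in $n$ this is only a constant. We know of no stronger published bound in that range.

Our instances conceal a sequence of nested regions, so that each query uncovers only a few of them. This plan goes back to Nemirovski and Yudin [NY]; see [BGP] for randomized algorithms. Layers with rapidly decreasing weights are used for submodular functions by Chakrabarty et al. [CGJS]. A lower bound for a different optimization oracle, minimization over a Euclidean ball, is given in [CJJ+].

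1.2. *The Main Contributions.* Throughout, $n$ is sufficiently large and $U\ge2n$.

1. For every $B\ge1$,
$$\Omega\left(1+\frac{\log(U/n)}{\log(B\log\log n)}\right)\le Q(n,U,Bn^2)\le O\left(1+\frac{\log(U/n)}{\log 2B}\right).$$
The lower bound holds for a fixed planar graph $E$. The two bounds have the same order when $B\ge(\log\log n)^\alpha$ for a fixed $\alpha>0$. For $U=N=n^2$, the number of calls lies between $\Omega(\log n/\log\log\log n)$ and $O(\log n)$.

2. For $1\le D\le n/3$,
$$\Omega\left(\frac{D}{\log^2 2D}\cdot\frac{\log(U/n)}{\log(D\log n)}\right)\le Q(n,U,n^2/D)\le O\big(D\log(U/n)\big).$$
In particular, $O(\log(U/n))$ calls require size $n^2/(\log\log n)^{1+o(1)}$.

3. Both lower bounds hold for finding optimal potentials in a linear minimum cost flow problem. They remain valid if a call may round the arc costs, as the flow algorithm of [AHO2] does.

The upper bounds follow from known results, and the lower bounds are our contribution. They do not bound the running time of algorithms that inspect the data, the cut capacities, or the flows. The hard instances use exponentially large weights, of bit length polynomial in $n$ and $\log U$.

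The proofs exploit the accumulation of rounding errors along a path of constraints. An uneven grid could suppress these errors by being very fine in thin bands, so we give the path random offsets that fluctuate on every scale. Once the accumulated error is large, further terms determine the entire answer to the call. The answer then says nothing about the finer structure of the instance.

Section 2 records the upper bounds. Section 3 describes the form of the hard instances, and Section 4 constructs the random offsets. Sections 5 and 6 prove the two lower bounds, and Section 7 transfers them to network flow.

1.3. *Notation.* Logarithms are to base 2 unless a base is shown. We write $a^+=\max\{a,0\}$, use $\mathbf e$ for the all-ones vector, and use $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Index 0 denotes a root, with $x_0=0$. A box $[\boldsymbol\ell,\mathbf u]$ has integer corners and *widths* $u_j-\ell_j$, and we put $\ell_0=u_0=0$.

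## 2. A Scaling Upper Bound.

The restriction of $F$ to multiples of a unit $s$ is $L^\natural$-convex when measured in that unit. We use two standard properties of an $L^\natural$-convex function $f$ [M, Chapter 7].

- *Translation submodularity.* For every integer $\theta\ge0$,
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf y\wedge(\mathbf x+\theta\mathbf e))+f((\mathbf y-\theta\mathbf e)\vee\mathbf x).$$
- *Proximity* [IS]. A minimizer of $f$ over $\beta\mathbb Z^n$ is within $L_\infty$ distance $n(\beta-1)$ of a minimizer over $\mathbb Z^n$.

LEMMA 2.1. *For integers $r\ge1$ and $\beta\ge2$,*
$$Q(n,U,(2r+1)n)\le\big(1+\lceil\log_\beta(U/n)\rceil\big)\,\lceil n(\beta-1)/r\rceil .$$

PROOF. Adding a small positive multiple of $\sum_jx_j$ makes the least minimizer on every grid the only one, so we may assume uniqueness.

Work in units of $s$, and let $\mathbf x$ be the minimizer at this scale. Suppose $\|\mathbf y-\mathbf x\|_\infty\le r+\theta$ for an integer $\theta\ge0$. Call the grid of feasible points within distance $r$ of $\mathbf y$, and let $\mathbf y'$ be the answer. This grid contains $\mathbf y'\wedge(\mathbf x+\theta\mathbf e)$, which by translation submodularity is no worse than $\mathbf y'$. Hence $\mathbf y'\le\mathbf x+\theta\mathbf e$, and symmetrically $\mathbf y'\ge\mathbf x-\theta\mathbf e$. Each call thus reaches $\mathbf x$ or reduces the distance by at least $r$.

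Start at $\mathbf 0$ with $s=\beta^{\lceil\log_\beta(U/n)\rceil}$, and divide $s$ by $\beta$ after each scale. Every scale begins within $n(\beta-1)$ units of its minimizer. □

Take $r=\lfloor(N/n-1)/2\rfloor$. The upper bounds of Section 1.2 follow with $\beta=\lceil2B\rceil$ and $\beta=2$, respectively.

## 3. A Family of Lexicographic Instances.

3.1. *Stages.* A *term* with *tail* $i$ and *head* $j$ is a function $(x_i-x_j-c)^+$, where $i\ne j$ lie in $\{0,\dots,n\}$ and $c$ is an integer with $|c|\le U$. A list of terms $f_1,\dots,f_\mu$ defines the instance

$$F=\sum_{k=1}^\mu W^{\mu-k}f_k,\qquad W=8nU+1. \tag{3.1}$$

Terms with an end at the root contribute to the $w_j$, and the others to the $e_{ij}$. All term values are integers smaller than $W$. Minimizing $F$ is therefore the same as minimizing $(f_1,\dots,f_\mu)$ lexicographically.

We fix some disjoint sets of consecutive indices, called *groups*, and use two kinds of terms. A *link* has tail $i-1$ and head $i$ in the same group. The *box term* $(i,j)$ of a box $[\boldsymbol\ell,\mathbf u]$ is

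$$\big((x_i-u_i)+(\ell_j-x_j)\big)^+ ,$$

which vanishes on the box. The box terms $(j,0)$ and $(0,j)$ are the *walls*.

A *staged instance* is built on nested boxes

$$[0,U]^n\supseteq[\boldsymbol\ell^0,\mathbf u^0]\supseteq\dots\supseteq[\boldsymbol\ell^T,\mathbf u^T],$$

the last of which has width at least 5 in coordinates $1,\dots,n$. Put $\mathbf x^*=\boldsymbol\ell^T+\zeta\mathbf e$ for some $\zeta\in\{0,\dots,5\}$. The list consists of *stages* $1,\dots,T$, followed by the $2n$ terms $(x_j-x_j^*)^+$ and $(x_j^*-x_j)^+$. Stage $t$ consists of links that vanish at $\mathbf x^*$ and of box terms of $[\boldsymbol\ell^t,\mathbf u^t]$, including all its walls. Thus $F(\mathbf x^*)=0$, and $\mathbf x^*$ is the unique minimizer.

Given a grid $L$, let $M_t$ be the set of its points that lexicographically minimize the terms of the first $t$ stages, with $M_0=L$. Stage $t$ *stops* $L$ if $|M_t|=1$. In that case the answer to the call does not depend on any later term.

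LEMMA 3.1. *Consider a random staged instance in which $\zeta$ is uniform and independent of the stages. Suppose that each stage stops each grid of size at most $N$ with probability at least $1/4$, conditionally on the random choices of the earlier stages. Then a cut-based algorithm with calls of size at most $N$ and success probability at least $2/3$ makes at least $\max\{1/2,T/8\}$ calls in expectation.*

PROOF. Draw the algorithm's random bits first, and draw the instance only as it is needed. To answer a call, draw further stages until the stages drawn so far stop its grid. If all $T$ stages fail to do so, draw $\zeta$, unless it has been drawn already.

When a stage is drawn, the current grid is determined by the random bits and the earlier stages. So this stage is the last one drawn for the call with probability at least $1/4$. The expected number of stages drawn is therefore at most four times the expected number of calls.

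The probability that the algorithm succeeds without $\zeta$ being drawn is at most $1/6$. Hence $\zeta$ is drawn with probability at least $1/2$. In that event a call has been made and all $T$ stages have been drawn. □

3.2. *The Structure of the Sets $M_t$.* Each term of the first $t$ stages is constant on $M_t$. A grid point at which none of these terms exceeds its constant also lies in $M_t$. The value of a term at $\mathbf x\vee\mathbf y$ or $\mathbf x\wedge\mathbf y$ is at most the larger of its values at $\mathbf x$ and $\mathbf y$. Consequently $M_t$ has a least and a greatest point.

When discussing stage $t$, we write $[\boldsymbol\ell,\mathbf u]$ for its box, and $\mathbf p$ and $\mathbf q$ for the least and greatest points of $M_{t-1}$. These two points do not depend on stage $t$.

LEMMA 3.2. *Let all widths of $[\boldsymbol\ell,\mathbf u]$ be at most $\omega$. Suppose that stage $t$ contains all box terms with tail $a$ and all box terms with head $b$. If some $\mathbf y\in M_t$ satisfies*
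$$(y_a-u_a)+(\ell_b-y_b)>\omega,$$
*then stage $t$ stops the grid.*

PROOF. The inequality implies that $a\ne b$ and that the term $(a,b)$ is positive at $\mathbf y$. For any other $j\in\{0,\dots,n\}$, the arguments of the terms $(a,j)$ and $(j,b)$ add up to
$$(y_a-u_a)+(\ell_b-y_b)-(u_j-\ell_j)>0,$$
so one of the two is positive. The positive terms therefore connect all indices, including the root. Each is constant on $M_t$ and so fixes the difference of its two variables. Hence $M_t=\{\mathbf y\}$. □

Let $X(j)$ consist of $j$ and the later members of its group. If $j$ is in no group, let $X(j)=\{j\}$.

LEMMA 3.3. *Let $\mathbf y\in M_t$, let $f$ be a term of stage $t$, and let $j\ne0$.*

(i) *Suppose that $f$ has head $j$, and that neither $f$ nor any earlier term of stage $t$ has its tail in $X(j)$. If $y_j<q_j$, then $f(\mathbf y)=0$.*

(ii) *Suppose that $f$ has tail $j$, that $j$ is in no group, and that no earlier term of stage $t$ has head $j$. If $y_j>p_j$, then $f(\mathbf y)=0$.*

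PROOF. For (i), let $\mathbf y'$ agree with $\mathbf q$ on $X(j)$ and with $\mathbf y$ elsewhere. We first show that $\mathbf y'\in M_{t-1}$. Since $\mathbf y,\mathbf q\in M_{t-1}$, it suffices to check the terms of earlier stages that have exactly one end in $X(j)$.

A link of this kind has its head in $X(j)$, so it is no larger at $\mathbf y'$ than at $\mathbf y$. Now consider a box term. If $\mathbf y$ and $\mathbf q$ agree at one of its ends, its value at $\mathbf y'$ equals its value at $\mathbf y$ or at $\mathbf q$. Otherwise they differ at both ends. The walls of that term's box are constant on $M_{t-1}$, and a positive wall would fix its variable. Hence at both ends $\mathbf y$ and $\mathbf q$ lie within the walls, and the term vanishes at $\mathbf y'$. This proves that $\mathbf y'\in M_{t-1}$.

Passing from $\mathbf y$ to $\mathbf y'$ increases no term of stage $t$ that precedes $f$. It strictly decreases $f$ if $f(\mathbf y)>0$, which would contradict $\mathbf y\in M_t$.

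For (ii), replace $y_j$ by $p_j$ and argue in the same way. No link involves $j$. □

## 4. A Random Sequence that Small Grids Cannot Follow.

Fix $K=2^\kappa$ and an integer $A$ with $4\le A\le K$. Let $h\ge0$ be the largest integer with $(h+1)2^h\le K/A$. Then $h+2\le\kappa$ and $K/2^h<2A(h+2)$.

Let $R$ be a positive multiple of $K$. For each level $k=0,\dots,h$, partition $\{0,\dots,K-1\}$ into blocks of $2^k$ consecutive indices. Give each block of level $k$ an independent random integer, uniform on $\{0,\dots,r_k-1\}$, where $r_k=2^{k-h}R$. Let $\varphi_i$ be the sum of the integers of the $h+1$ blocks that contain $i$. We call $\varphi$ a *cascade of range $R$*.

For $1\le i<K$, let $\delta_i$ be the sum of $2^{k-h}$ over the levels $k$ for which $2^k$ divides $i$. Then

$$0\le\varphi_i<2R,\qquad|\varphi_i-\varphi_{i-1}|\le\delta_iR,\qquad\sum_i\delta_i\le\frac{(h+1)K}{2^h}\le2A\kappa^2. \tag{4.1}$$

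Finite sets of integers $S_0,\dots,S_{K-1}$ *follow $\varphi$ within* an interval $I$ if there are $y_i\in S_i$ for which the sequence $y_i-\varphi_i$ is nondecreasing and lies in $I$.

LEMMA 4.1. *Fix the sets $S_i$ and an integer interval $I$ whose length $G$ is a positive multiple of $K$. The probability that the sets follow $\varphi$ within $I$ is at most*
$$\frac GR\left(\frac{4\sum_i|S_i|}{K^2}+\frac2A\right).$$

PROOF. After translating the sets we may take $I=[0,G]$. Define a greedy sequence by $g_0=0$ and
$$g_{i+1}=\min\big(\{G\}\cup\{y-\varphi_i:\ y\in S_i,\ y-\varphi_i\ge g_i\}\big).$$
It is nondecreasing and bounded by $G$, and $g_i$ depends only on $\varphi_0,\dots,\varphi_{i-1}$. Put
$$v_i=\varphi_i+g_i,\qquad w=2G/K,\qquad S_i'=S_i-\{0,\dots,w-1\}.$$

Suppose that the sets follow $\varphi$ by means of values $y_i$. Induction gives $g_{i+1}\le y_i-\varphi_i$ and $\varphi_i+g_{i+1}\in S_i$. At most $K/2$ of the increments $g_{i+1}-g_i$ can be $w$ or more. Hence $v_i\in S_i'$ for at least $K/2$ indices. By Markov's inequality, the probability to be bounded is at most

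$$\frac2K\sum_i\Pr[v_i\in S_i']. \tag{4.2}$$

Fix $i$. Let $i_k$ be the first index of the block of level $k$ that contains $i$, and let $Z_k$ be the random integer of this block. For $k<h$ put $\Delta_k(i)=g_{i_k}-g_{i_{k+1}}\ge0$. Since $i_0=i$,
$$v_i=g_{i_h}+Z_h+\sum_{k<h}\big(Z_k+\Delta_k(i)\big).$$

Condition on the integers of all blocks that do not contain $i$. Then $g_{i_h}$ is a constant, and $\Delta_k(i)$ is a function of $Z_{k+1},\dots,Z_h$. Therefore
$$Z_k'=(Z_k+\Delta_k(i))\bmod r_k$$
is uniform given $Z_{k+1},\dots,Z_h$. It follows that $Z_h,Z_{h-1}',\dots,Z_0'$ are independent, so $g_{i_h}+Z_h+\sum_{k<h}Z_k'$ takes no value with probability greater than $1/R$.

This sum equals $v_i$ unless $Z_k+\Delta_k(i)\ge r_k$ for some $k<h$. Given $Z_{k+1},\dots,Z_h$, the event for level $k$ has probability at most $\Delta_k(i)/r_k$. Removing the conditioning, we get
$$\Pr[v_i\in S_i']\le\frac{w|S_i|}R+\sum_{k<h}\frac{\mathbb E\,\Delta_k(i)}{r_k}.$$

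On the first half of a block of level $k+1$, the quantity $\Delta_k(i)$ is zero. On the second half it equals the increase of $g$ across the first half. Hence $\sum_i\Delta_k(i)\le2^kG$, and (4.2) is at most
$$\frac2K\left(\frac{2G\sum_i|S_i|}{KR}+\frac{h2^hG}R\right).$$
The lemma follows because $h2^h\le K/A$. □

We apply the lemma to a group of $K$ variables, numbered locally from 0 to $K-1$. Its lower bounds in the current box will be $\ell_i=z_i+\varphi_i$, with $\mathbf z$ independent of $\varphi$. For fixed integers $s_i\ge0$, the *chain with slacks $s_i$* is the list of links
$$\big((x_{i-1}-\ell_{i-1})-(x_i-\ell_i)-s_i\big)^+,\qquad i=1,\dots,K-1,$$
in this order. The slacks will be no larger than the widths of the box, so the constants in these terms have absolute value at most $U$.

Write $\varepsilon_i=y_i-\ell_i$ and $\sigma_i=s_1+\dots+s_i$, with $\sigma_0=0$. If the chain vanishes at a grid point $\mathbf y$, then $\varepsilon_i+\sigma_i$ is nondecreasing. The sets

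$$S_i=L_i-z_i+\sigma_i \tag{4.3}$$

then follow $\varphi$ within any interval that contains all the numbers $\varepsilon_i+\sigma_i$.

## 5. A Lower Bound on the Number of Cuts.

By (4.1), the total variation of a cascade may exceed its range by a factor of order $\log^2n$. Earlier chains on the same variables must leave room for this variation. If every stage used the same group, the boxes would have to shrink by such a factor at every stage. We avoid this by using about $\log\log n$ groups in rotation.

Let $\gamma=1+\lceil\log\log n\rceil$, and let $K=2^\kappa$ be the largest power of 2 with $\gamma K\le n-2$. Choose $\gamma$ groups of size $K$ among the indices $1,\dots,n-2$. Take $A=4$ and set
$$\Lambda=128\big(1+\lceil N/K^2\rceil\big),\qquad T=\lfloor\log_\Lambda(U/n)\rfloor,\qquad R_t=K\Lambda^{T+1-t}.$$
Box $t$ has width $\tau_t=4R_{t+1}$ in coordinates $1,\dots,n$, and $\boldsymbol\ell^0=\mathbf 0$. Since $4K\le n$, we have $\tau_0\le U$.

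The *active* group $\Gamma$ of stage $t$ is group number $t\bmod\gamma$. Independently draw $\xi$, uniform on $\{0,\dots,R_t-1\}$, and a cascade $\varphi$ of range $R_t$. Obtain $\boldsymbol\ell^t$ from $\boldsymbol\ell^{t-1}$ by adding $\xi$ to all $n$ coordinates and then adding $\varphi$ on $\Gamma$. The boxes are nested because $3R_t+\tau_t\le\tau_{t-1}$. The terms of the stage are, in order:

(a) the chain on $\Gamma$ with slacks $s_i=\delta_i\sum_{t'}R_{t'}$, the sum being over $t<t'\le T$ with $t'\equiv t\pmod\gamma$;

(b) the box terms $(i,n-1)$ for $i\in\Gamma$;

(c) the box terms $(n,i)$ for $i\in\Gamma$;

(d) all box terms with an end in $\{0,n-1,n\}$.

On $\Gamma$, the vector $\mathbf x^*-\boldsymbol\ell^t$ is a constant plus the later cascades on $\Gamma$. By (4.1) the chain vanishes at $\mathbf x^*$, so this is a staged instance. Since $\Lambda^{\gamma-1}\ge\log^7n\ge4\kappa^2$, the total slack satisfies

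$$\sum_is_i\le8\kappa^2\cdot\frac{2R_{t+1}}{\Lambda^{\gamma-1}}\le\tau_t. \tag{5.1}$$

For $E$ we take the path $1,\dots,n-2$ together with all edges at $n-1$ and $n$. This graph is planar and does not depend on the random choices.

THEOREM 5.1. *For sufficiently large $n$, $U\ge2n$, and $B\ge1$,*
$$Q(n,U,Bn^2)=\Omega\left(1+\frac{\log(U/n)}{\log(B\log\log n)}\right),$$
*even when $E$ is this fixed planar graph.*

PROOF. Fix a grid of size at most $N=Bn^2$ and the stages before $t$. Write $\tau=\tau_t$ and $R=R_t$, so that $\tau/R=4/\Lambda$. We call the following four events *exceptional*:

1. $q_{n-1}-\ell_{n-1}\in[-\tau,2\tau]$.
2. $p_n-\ell_n\in[-\tau,2\tau]$.
3. $\min_{i\in\Gamma}(q_i-\ell_i)\in[-2\tau,3\tau]$.
4. The sets (4.3), with $\mathbf z=\boldsymbol\ell^{t-1}+\xi\mathbf e$, follow $\varphi$ within $[-2\tau,4\tau]$.

Given $\varphi$, each of the first three quantities is a constant minus $\xi$. These three events therefore have total probability at most $(11\tau+3)/R\le48/\Lambda$. Given $\xi$, Lemma 4.1 bounds the probability of the fourth by $(24/\Lambda)(4N/K^2+1/2)$. The sum is at most $96(1+N/K^2)/\Lambda\le3/4$.

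Suppose that no exceptional event occurs and that stage $t$ does not stop the grid. Take $\mathbf y\in M_t$ and put $\varepsilon_j=y_j-\ell_j$. Lemma 3.2, applied to the pairs $(j,0)$ and $(0,j)$, gives
$$-\tau\le\varepsilon_j\le2\tau\qquad\text{for }j=n-1,n.$$

Since event 1 fails, $y_{n-1}<q_{n-1}$. By Lemma 3.3(i) the terms (b) vanish at $\mathbf y$, so $\varepsilon_i\le\tau+\varepsilon_{n-1}\le3\tau$ for all $i\in\Gamma$. Since event 2 fails, $y_n>p_n$. By Lemma 3.3(ii) the terms (c) vanish, so $\varepsilon_i\ge\varepsilon_n-\tau\ge-2\tau$ for all $i\in\Gamma$.

As $\mathbf q\ge\mathbf y$, the minimum in event 3 is at least $-2\tau$. That event fails, so the minimum exceeds $3\tau$. Thus $y_i<q_i$ throughout $\Gamma$, and by Lemma 3.3(i) the chain (a) vanishes at $\mathbf y$. By (5.1) all the numbers $\varepsilon_i+\sigma_i$ lie in $[-2\tau,4\tau]$. Event 4 therefore occurs, a contradiction.

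Each stage thus stops the grid with probability at least $1/4$, and Lemma 3.1 applies. Finally, $K>(n-2)/(2\gamma)$ gives $\Lambda=O(B(\log\log n)^2)$, and the bound follows from the definition of $T$. □

## 6. A Lower Bound on the Size of the Graphs.

To force more than $\log(U/n)$ calls, we need many stages between consecutive halvings of the largest width. The error must then be almost as large as the whole box. We obtain it by joining several chains of geometrically decreasing range.

Let $N=n^2/D$ with $2^{15}\le D\le n$. Let $J\ge2$ be the largest integer with $2^{11}J^22^J\le D$, and put $\gamma=J2^J$. Choose $\gamma$ groups of size $K=2^\kappa$, the largest power of 2 not exceeding $n/\gamma$. Then $K>n/(2\gamma)\ge2^{10}J$, so we may take $A=128J$. Set
$$\Lambda=256\gamma\kappa^2,\qquad P=1+\lfloor\log_\Lambda(U/n)\rfloor,\qquad\eta_\pi=K\Lambda^{P-\pi}.$$

The instance has phases $\pi=1,\dots,P$, each with $2^{J-2}$ stages. Within a phase write $\eta=\eta_\pi$ and $R_j=2^j\eta$. The phase starts from a cube $\mathbf z+[0,2^{J+1}\eta]^n$, with all groups *unused*. In the first phase $\mathbf z=\mathbf 0$, and the cube lies in $[0,U]^n$ because $2^{J+1}K\le n$.

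In the $k$th stage of the phase put $\omega=(2^{J+1}-4k)\eta$, which is at least $2^J\eta$. Draw a uniformly random list of $2J$ distinct unused groups, which now become used. The first $J$ are *high*. The others, denoted $\Gamma_0,\dots,\Gamma_{J-1}$, are *low*. Draw an independent cascade $\varphi^j$ of range $R_j$ for each $\Gamma_j$. In the new box, the interval for $x_i-z_i$ is

- $[\omega+3\eta,\omega+4\eta]$ for a member of a high group;
- $[\varphi_i^j,\varphi_i^j+\eta]$ for a member of $\Gamma_j$;
- unchanged for a member of a group used earlier in the phase;
- $[0,\omega]$ for every other variable.

Each interval that changes was previously $[0,\omega+4\eta]$, so the boxes are nested. All $n$ widths lie between $\eta$ and $\omega$. The next phase takes as its $\mathbf z$ the lower corner of the last box of this phase. Its cube fits in that box because $2^{J+1}\le\Lambda$.

Each low group receives a chain with slacks $s_i=\delta_i\sum_{\pi<\pi'\le P}2^{J-1}\eta_{\pi'}$. A later phase shifts the group either by a constant or by one cascade of range at most $2^{J-1}\eta_{\pi'}$. Hence the chain vanishes at $\mathbf x^*$. By (4.1),

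$$\sum_is_i\le256J\kappa^2\cdot2^J\eta/\Lambda=\eta. \tag{6.1}$$

The stage begins with the chain on $\Gamma_{J-1}$. Then, for $j=J-2,\dots,0$, it lists the box terms from all members of $\Gamma_{j+1}$ to the first member of $\Gamma_j$, followed by the chain on $\Gamma_j$. We call all of these the *leading terms*. Each satisfies the condition on tails in Lemma 3.3(i). The stage ends with all box terms of its box.

THEOREM 6.1. *For sufficiently large $n$, $U\ge2n$, and $1\le D\le n$,*
$$Q(n,U,n^2/D)=\Omega\left(\frac D{\log^22D}\left(1+\frac{\log(U/n)}{\log(D\log n)}\right)\right).$$

PROOF. For $D<2^{15}$ this follows from Theorem 5.1. Otherwise use the instance above, and fix a grid of size at most $N$ and the stages before the current one.

Let $\theta_{\rm high}$ and $\theta_{\rm low}$ be the minima of $q_i-z_i$ over the members of the high and of the low groups. The point $\mathbf q$ does not depend on the choice of these groups. By symmetry, $\theta_{\rm high}\le\theta_{\rm low}$ with probability at least $1/2$. Put
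$$\theta=\min\{\omega+3\eta,\ \theta_{\rm high}\}.$$

Call $j$ *exceptional* if the sets (4.3) for $\Gamma_j$ follow $\varphi^j$ within $[\theta-8R_j,\theta]$. Once the groups are chosen, these sets and this interval are fixed. At least $\gamma/2$ groups were unused, so $\sum_{i\in\Gamma_j}|L_i|$ has expectation at most $2N/\gamma$. By Lemma 4.1, $j$ is exceptional with probability at most
$$8\left(\frac{8N}{\gamma K^2}+\frac2A\right)\le\frac{256\gamma}D+\frac1{8J}\le\frac1{4J}.$$
With probability at least $1/4$, therefore, $\theta\le\theta_{\rm low}$ and no $j$ is exceptional. We show that the stage then stops the grid.

Suppose it does not. Take $\mathbf y\in M_t$ and put $\varepsilon_i=y_i-\ell_i$. Some index $b$ satisfies $\ell_b-y_b\ge\omega+3\eta-\theta$. Indeed, we may take the root if $\theta=\omega+3\eta$, and otherwise a member of a high group that attains $\theta_{\rm high}$. Lemma 3.2 gives $y_a-u_a\le\theta-3\eta$ for every $a$. This is enough for the case $j=0$ of the assertion

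$$\varepsilon_i\le\theta-2R_j\qquad\text{for all }i\in\Gamma_j. \tag{6.2}$$

Assume (6.2) for some $j$. For $i\in\Gamma_j$ we have
$$q_i-\ell_i\ge\theta_{\rm low}-\varphi_i^j>\theta-2R_j,$$
so $y_i<q_i$. By Lemma 3.3(i), every leading term with its head in $\Gamma_j$ vanishes at $\mathbf y$. In particular, the sequence $\varepsilon_i+\sigma_i$ on $\Gamma_j$ is nondecreasing. By (6.1) and (6.2) it is bounded above by $\theta$. Since $j$ is not exceptional, the first member $a_j$ of $\Gamma_j$ must satisfy

$$\varepsilon_{a_j}<\theta-8R_j. \tag{6.3}$$

If $j<J-1$, the box terms from $\Gamma_{j+1}$ to $a_j$ also vanish. For $i\in\Gamma_{j+1}$ this gives $\varepsilon_i\le\eta+\varepsilon_{a_j}\le\theta-2R_{j+1}$, which is (6.2) for $j+1$.

By induction, (6.3) holds for $j=J-1$. Since $\theta<2^{J+1}\eta$,
$$-\varepsilon_{a_{J-1}}>2^{J+2}\eta-\theta>2^{J+1}\eta>\omega.$$
Lemma 3.2, applied to the pair $(0,a_{J-1})$, shows that the stage stops the grid, a contradiction.

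Now apply Lemma 3.1 with $T=2^{J-2}P$. The bound follows from $2^J=\Theta(D/\log^2D)$ and $\log\Lambda=O(\log(D\log n))$. □

COROLLARY 6.1. *Let $U\ge2n$. If $Q(n,U,N)=O(\log(U/n))$, then*
$$N=\Omega\left(\frac{n^2}{\log\log n\,(\log\log\log n)^2}\right).$$

PROOF. We may assume $N\le n^2$. With $D=n^2/N$, Theorem 6.1 gives $D/\log^22D=O(\log D+\log\log n)$. Hence $D=O(\log\log n\,(\log\log\log n)^2)$. □

Thus no choice of grids can extend the linear-size graphs of the strong proximity theorem of [AHO2] to the general convex problem while keeping a logarithmic number of calls.

## 7. Lower Bounds for Minimum Cost Network Flow.

Consider a minimum cost flow problem on nodes $0,\dots,n$, with parallel arcs allowed, costs $c_{ij}$, and capacities $\bar u_{ij}$. Its optimal potentials, normalized by $x_0=0$, are the minimizers of

$$\sum_jw_jx_j+\sum_{(i,j)}\bar u_{ij}(x_i-x_j-c_{ij})^+, \tag{7.1}$$

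where $w_j$ is the demand at node $j$.

The scaled problems of [AHO2] round each cost up to a multiple of the scaling unit. To include this operation, let a *rounded call* specify an integer $1\le s\le nU$, a grid of multiples of $s$ in $[-nU,nU]$, and a direction, up or down. It receives the least minimizer of (7.1) on the grid after all costs are rounded in that direction to multiples of $s$. The choice $s=1$ gives an ordinary call.

THEOREM 7.1. *The bounds of Theorems 5.1 and 6.1 hold for algorithms that find optimal potentials and access the numerical data only through rounded calls. The costs are integers of absolute value at most $U$, and the capacities and demands are integers of bit length polynomial in $n$ and $\log U$. For the bound of Theorem 5.1, $O(n\log U)$ arcs suffice.*

PROOF. Take a term $(d-c)^+$ of weight $\lambda$ in (3.1), where $d=x_i-x_j$. Create an arc $(i,j)$ of cost $c$ and an arc $(j,i)$ of cost $-c$, each of capacity $\lambda$. Add $\lambda$ to $w_i$ and subtract it from $w_j$. Since
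$$(d-c)^++(c-d)^++d=2(d-c)^++c,$$
the objective (7.1) is $2F$ plus a constant, and its only minimizer is $\mathbf x^*$.

The number of terms is polynomial in $n$ and $\log U$, and is $O(n\log U)$ in Section 5. This gives the stated sizes. Padding with arcs of capacity zero makes the multigraph independent of the random choices.

Let $c^\downarrow=s\lfloor c/s\rfloor$ and $c^\uparrow=s\lceil c/s\rceil$. Under either direction of rounding, the contribution of the term becomes, up to an additive constant, $\lambda$ times
$$(d-c^\downarrow)^++(d-c^\uparrow)^+ .$$
When $d$ is a multiple of $s$, this expression is zero for $d\le c$, and is positive and strictly increasing for $d>c$. It therefore orders the grid points exactly as $(d-c)^+$ does. Its values are integers not exceeding $8nU<W$, so the minimization is still lexicographic.

A rounded call thus returns the minimizer of $F$ on its grid. Sections 3–6 used the restriction of grid values to $[0,U]$ only to keep the term values below $W$, so both lower bounds apply. □

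REMARK 7.1. We do not know whether the factor $\log\log\log n$ between the bounds at $N=n^2$ can be removed, or whether similar lower bounds hold when the capacities are polynomially bounded.
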